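\documentclass{amsart}
\usepackage{a4wide}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\lmin}{\lambda_{\min}}
\renewcommand{\Re}{\mathrm{Re}\,}

\title{KL-learning: An elementary proof of the convergence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Bierkens and Kappen on KL-learning, a stochastic approximation algorithm for ergodic Kullback-Leibler control problems. One second moment estimate averages out the Markov noise. The projection in the algorithm turns out to act only finitely often. Local stability is read off from the transition matrix of the optimally controlled chain. The proof uses no general theorem on stochastic approximation, no martingales, and no theory of projected differential equations or $M$-matrices.
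\end{abstract}

\maketitle

\section{Introduction}

Suppose we watch a Markov chain move through a finite set of states and see the cost of each move. We would like to learn cheaper transition probabilities, given that any deviation from the original ones is charged by its relative entropy. This is the \emph{Kullback-Leibler (KL) control problem} of Todorov \cite{todorov}, and its solution is a Perron-Frobenius eigenvector. The \emph{KL-learning} algorithm of Bierkens and Kappen \cite{bk} estimates this vector from a single trajectory.

The main result about the algorithm is \cite[Theorem 5.2]{bk}. It says that the iterates follow an ordinary differential equation (ODE), that the desired eigenvector is the only interior equilibrium, and that this equilibrium is locally asymptotically stable in three cases. The original proof, the only complete one known to us, obtains the ODE from a general theorem on projected stochastic approximation \cite[Theorem 6.6.1]{kushneryin}. For stability it uses a nonsingularity lemma, a comparison of spectra, singular $M$-matrices and Lyapunov's matrix theorem. Bierkens and Ran \cite{br} later treated the matrix problem in greater generality.

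Three observations make these tools unnecessary. First, the noise enters only through the indicators of the transitions, and their variance is easily bounded. Second, the projection can only increase the iterates. Every limit therefore satisfies a differential \emph{inequality}, and this alone keeps it away from the place where the projection acts. Third, a rescaling expresses the Jacobian through the optimally controlled chain, whose Dirichlet form settles both stability cases of arbitrary dimension at once.

Several ingredients are borrowed. Interpolating the iterates and extracting limits of their shifts is the ODE method \cite{ljung,kushnerclark,kushneryin}. Lemma~\ref{lem:averaging} is a form of the asymptotic rate of change condition of \cite{kushneryin}, and the covariance bound in its proof is standard. Other treatments of Markov noise use Poisson's equation \cite{bmp}, or laws of large numbers with regularly decreasing stepsizes \cite{lcz}. The positivity of $I-P$ in the inner product given by the invariant distribution of $P$ is familiar from temporal difference learning \cite{tvr,ollivier}. The invariant set in Lemma~\ref{lem:invariants} and the trace and determinant test for two states are those of \cite{bk}; see also \cite[Theorem 2.7]{br}. No result of \cite{bk} or \cite{br} is assumed.

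Section~\ref{sec:setting} recalls the problem and the algorithm. The noise is averaged in Section~\ref{sec:averaging}, and the theorem is stated and proved in Section~\ref{sec:analysis}. Section~\ref{sec:discussion} contains a brief discussion.

\section{Kullback-Leibler control and KL-learning}
\label{sec:setting}

Let $Q=[q_{ij}]$ be a transition matrix on $S=\{1,\dots,n\}$, let $c_{ij}\in\reals$ be the cost of a move from $i$ to $j$, and let $\beta>0$. Put
\[
a_{ij}=\exp(-\beta c_{ij}),\qquad H=[h_{ij}]=[a_{ij}q_{ij}],\qquad
m=\min_{i,j}a_{ij},\qquad M=\max_{i,j}a_{ij},\qquad \lmin=m/2.
\]
The control problem amounts to finding a positive solution of $Hz^*=\lambda^*z^*$. Algorithm~\ref{alg:kl} is the version of KL-learning that is analyzed in \cite{bk}. We write $e_i$ for the unit vectors, $\1$ for the vector of ones and $\|\cdot\|$ for the $\ell^1$-norm. Inequalities between vectors or matrices are meant entrywise.

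\begin{algorithm}[ht]
\caption{KL-learning}
\label{alg:kl}
\begin{algorithmic}
\STATE $\lambda_0\gets m$, \ $z_0\gets (m/n)\1$, \ $x_0\gets$ any state
\FOR{$k=1,2,\dots$}
\STATE $i\gets x_{k-1}$; \ draw $j$ with probability $q_{ij}$; \ $x_k\gets j$
\STATE $\Delta_k\gets\max\{a_{ij}z_{k-1}(j)/\lambda_{k-1}-z_{k-1}(i),\ (\lmin-\lambda_{k-1})/\gamma_k\}$
\STATE $z_k\gets z_{k-1}+\gamma_k\Delta_ke_i$, \ $\lambda_k\gets\lambda_{k-1}+\gamma_k\Delta_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $\gamma_k=0$ we set $\Delta_k=0$. Otherwise we say that step $k$ is \emph{projected} if the second entry of the maximum exceeds the first. After a projected step, $\lambda_k=\lmin$.

\subsection{Hypothesis}
\label{hyp}
\begin{itemize}
\item[(i)] The stepsizes satisfy $0\le\gamma_k\le1$, $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.
\item[(ii)] We have $n\geq2$, and $Q$ is irreducible and aperiodic. Its invariant distribution is $q=(q_i)$, and $D=\diag(q)$.
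\end{itemize}

The conditions $\gamma_k\le1$ and $n\ge2$ are tacit in \cite{bk}, and the theorem needs them. Indeed, $\Delta_1=(a_{x_0x_1}-m)/n$, so a large $\gamma_1$ can throw $z_1$ out of the set $K$ defined in \eqref{eq:K} below. For $n=1$ the iterates are constant and sit at an endpoint of $K$.

\subsection{Standard facts}
Apart from the Arzel\`a-Ascoli theorem we quote only the following.
\begin{itemize}
\item[(F1)] An irreducible nonnegative matrix has a positive eigenvector for its spectral radius, and every nonnegative eigenvector is a multiple of it \cite[Section 8.4]{hj}. In particular, an irreducible chain has a unique invariant distribution, which is positive.
\item[(F2)] There are $C>0$ and $\alpha\in(0,1)$ with $|(Q^r)_{xi}-q_i|\le C\alpha^r$ for all $x,i\in S$ and $r\ge0$ \cite[Theorem 4.9]{lpw}.
\item[(F3)] An equilibrium of a $C^1$ vector field is locally asymptotically stable if all eigenvalues of the Jacobian there have negative real part \cite[Section 2.9]{perko}.
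\end{itemize}

\section{Averaging the noise in the ODE method}
\label{sec:averaging}

Put $t_0=0$ and $t_k=\gamma_1+\dots+\gamma_k$, and let step $k$ occupy the time interval $I_k=[t_{k-1},t_k)$. For $t\in I_k$, let $\chi_{ij}(t)$ be $1$ if $(x_{k-1},x_k)=(i,j)$ and $0$ otherwise. The following lemma is the only place where probability is used.

\subsection{Lemma (averaging)}
\label{lem:averaging}
Under Hypothesis~\ref{hyp}, with probability one the following holds for all $i,j\in S$, all real $s<t$ and all continuous $\psi:[s,t]\to\reals$:
\begin{equation}
\label{eq:averaging}
\lim_{\tau\to\infty}\int_s^t\chi_{ij}(\tau+r)\,\psi(r)\,dr=q_iq_{ij}\int_s^t\psi(r)\,dr.
\end{equation}

\emph{Proof.}
Fix $i,j$ and let $\phi_k\in[-1,1]$ be the value of $\chi_{ij}-q_iq_{ij}$ at step $k$. For $l>k$ we have $\E[\phi_l\mid x_0,\dots,x_k]=((Q^{l-k-1})_{x_ki}-q_i)q_{ij}$. By (F2), $|\E\phi_k\phi_l|\le C_1\alpha^{|k-l|}$ for all $k,l$ and some constant $C_1$. Since $2|b_kb_l|\le b_k^2+b_l^2$, there is a constant $C_2$ such that
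\[
\E\Big(\sum_kb_k\phi_k\Big)^2\le C_2\sum_kb_k^2
\]
for every finitely supported real sequence $(b_k)$.

Cut $[0,\infty)$ into cells of length $\delta$, and let $Y_p$ be the integral of $\chi_{ij}-q_iq_{ij}$ over the $p$-th cell. Then $Y_p=\sum_kb_{pk}\phi_k$, where $b_{pk}$ is the length of the part of $I_k$ in that cell. As $\sum_pb_{pk}=\gamma_k$,
\[
\E\sum_pY_p^2\le C_2\sum_k\sum_pb_{pk}^2\le C_2\sum_k\gamma_k^2<\infty.
\]
So with probability one $Y_p\to0$, for all rational $\delta>0$ simultaneously.

The interval $[\tau+s,\tau+t]$ consists of at most $(t-s)/\delta$ cells and a remainder of length at most $2\delta$. Letting $\tau\to\infty$ and then $\delta\to0$ gives \eqref{eq:averaging} for $\psi=1$. Step functions follow by linearity, and continuous functions by uniform approximation.
\qed

\section{Theoretical analysis of KL-learning}
\label{sec:analysis}

Define $(z^k(t),\lambda^k(t))=(z_{p-1},\lambda_{p-1})$ when $t_k+t\in I_p$. These are the piecewise constant interpolations of the iterates, shifted by $t_k$, and they are defined for $t\ge-t_k$. Let
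\begin{equation}
\label{eq:K}
K=\{(z,\lambda)\in[0,M]^n\times[\lmin,nM]:\|z\|=\lambda\},
\end{equation}
\[
f(z,\lambda)=D(\lambda^{-1}H-I)z,\qquad h(z,\lambda)=\1^Tf(z,\lambda).
\]
As in \cite[Remark 5.6]{bk}, $\lambda$ is determined by $z$, and interior and stability refer to the hyperplane $\lambda=\1^Tz$. Accordingly we identify $(z,\lambda)\in K$ with $z$ and write $f(z)$ and $h(z)$.

\subsection{Theorem (convergence of KL-learning)}
\label{thm:main}
Under Hypothesis~\ref{hyp}, Algorithm~\ref{alg:kl} has the following properties, the first three with probability one.
\begin{itemize}
\item[(a)] Every sequence of processes $(z^k,\lambda^k)$ with $k\to\infty$ has a subsequence that converges, uniformly on bounded intervals, to a continuous function $(z,\lambda):[0,\infty)\to(0,\infty)^n\times(0,\infty)$.
\item[(b)] The iterates and all such limits take their values in $K$.
\item[(c)] Every such limit solves
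\begin{equation}
\label{eq:ode}
\dot z=f(z,\lambda)+w,\qquad\dot\lambda=h(z,\lambda)+\mu,
\end{equation}
where $(w,\mu)$ is the least force that keeps the solution in $K$. In fact $w=0$ and $\mu=0$, and only finitely many steps are projected.
\item[(d)] The ODE \eqref{eq:ode} has exactly one equilibrium $(z^*,\lambda^*)$ in the interior of $K$. It satisfies $Hz^*=\lambda^*z^*$ and $\|z^*\|=\lambda^*=\rho(H)$.
\item[(e)] This equilibrium is locally asymptotically stable if (i) $D$ is a multiple of $I$, or (ii) $\1^TH=\lambda^*\1^T$, or (iii) $n=2$.
\end{itemize}

The last sentence of (c) is an addition to \cite[Theorem 5.2]{bk}.

\emph{Proof.}
Lemma~\ref{lem:invariants} and Proposition~\ref{prop:limits} give (a) and (b). They also give (c), because the limits solve the unforced equation and stay in $K$. No force acts in the interior of $K$, so (d) is Lemma~\ref{lem:field}(iii), and (e) follows from Proposition~\ref{prop:stability} and (F3).
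\qed

\subsection{Lemma (invariants)}
\label{lem:invariants}
For all $k$ we have $(z_k,\lambda_k)\in K$ and $|\Delta_k|\le M$.

\emph{Proof.}
The initial point lies in $K$. Suppose $(z_{k-1},\lambda_{k-1})\in K$ and $\gamma_k>0$. The first entry $g$ of the maximum is the difference of $a_{ij}z_{k-1}(j)/\lambda_{k-1}$ and $z_{k-1}(i)$, both of which lie in $[0,M]$. Hence $|g|\le M$, and $z_{k-1}(i)+\gamma_kg\in[0,M]$ by convexity. The second entry is nonpositive, so $\Delta_k$ lies between $0$ and $g$, and both bounds persist with $\Delta_k$ in place of $g$. Finally, $\lambda_k=\|z_k\|\ge\lmin$ by construction.
\qed

\subsection{Lemma (the vector field)}
\label{lem:field}
Let $\zeta\in K$.
\begin{itemize}
\item[(i)] If $\zeta$ has a zero entry, then there is an $i$ with $\zeta_i=0$ and $f_i(\zeta)>0$.
\item[(ii)] If $\|\zeta\|=\lmin$, then $h(\zeta)>0$.
\item[(iii)] The only zero of $f$ in $K$ is the positive eigenvector $z^*$ of $H$ with $\|z^*\|=\lambda^*=\rho(H)$, and it lies in the interior of $K$.
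\end{itemize}

\emph{Proof.}
Since $mQ\le H\le MQ$ and $q^TQ=q^T$, the matrix $H$ is irreducible and
\begin{equation}
\label{eq:sandwich}
m\,q^T\zeta\le q^TH\zeta\le M\,q^T\zeta\qquad\text{for all }\zeta\ge0.
\end{equation}

(i) As $\zeta\neq0$, irreducibility gives $i,j$ with $\zeta_i=0$, $\zeta_j>0$ and $h_{ij}>0$. Then $f_i(\zeta)\ge q_ih_{ij}\zeta_j/\|\zeta\|>0$.

(ii) By \eqref{eq:sandwich}, $h(\zeta)=(2/m)\,q^TH\zeta-q^T\zeta\ge q^T\zeta>0$.

(iii) The equation $f(\zeta)=0$ reads $H\zeta=\|\zeta\|\zeta$. By (F1) its only nonzero nonnegative solution is $z^*$. Inserting $z^*$ in \eqref{eq:sandwich} gives $m\le\lambda^*\le M$. As $n\ge2$, we obtain $0<z_i^*<\lambda^*\le M$ and $\lmin<\lambda^*<nM$.
\qed

\subsection{Proposition (limits)}
\label{prop:limits}
Fix an outcome for which \eqref{eq:averaging} holds. Then only finitely many steps are projected. Every sequence of processes $z^k$ with $k\to\infty$ has a subsequence that converges uniformly on bounded intervals of $\reals$. Every such limit $z:\reals\to K$ is positive and solves $\dot z=f(z)$.

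\emph{Proof.}
Let $y$ be the piecewise linear function with $y(t_k)=z_k$. By Lemma~\ref{lem:invariants} it is $M$-Lipschitz, and $\|y-z^0\|\le M\gamma_k\to0$ on $I_k$. The Arzel\`a-Ascoli theorem, applied to the functions $y(t_k+\cdot)$, gives the subsequences. It also shows that their limits $z:\reals\to K$ are continuous.

Put $g_{ij}(\zeta)=(a_{ij}\zeta_j/\|\zeta\|-\zeta_i)e_i$. These functions are continuous on $K$, and $\sum_{i,j}q_iq_{ij}g_{ij}=f$. The update rule gives, for $-t_k\le s<t$,
\begin{equation}
\label{eq:prelimit}
y(t_k+t)-y(t_k+s)\ge\sum_{i,j}\int_s^t\chi_{ij}(t_k+r)\,g_{ij}(z^k(r))\,dr,
\end{equation}
with equality if no step in this time span is projected. Along the subsequence, $g_{ij}(z^k(r))\to g_{ij}(z(r))$ uniformly on $[s,t]$. So \eqref{eq:averaging} yields
\begin{equation}
\label{eq:limit}
z(t)-z(s)\ge\int_s^tf(z(r))\,dr\qquad\text{for all real }s<t.
\end{equation}

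Suppose $z(t)$ has a zero entry, and take $i$ from Lemma~\ref{lem:field}(i). For $s$ slightly less than $t$, \eqref{eq:limit} makes the $i$-th entry of $z(s)$ negative, which is impossible. Likewise, if $\|z(t)\|=\lmin$, then Lemma~\ref{lem:field}(ii) and the sum of the entries of \eqref{eq:limit} give $\|z(s)\|<\lmin$, which is again impossible. Thus every limit satisfies $z(t)>0$ and $\|z(t)\|>\lmin$ for all $t\in\reals$.

If infinitely many steps $k$ were projected, a limit along these $k$ would have $\|z(0)\|=\lmin$. So only finitely many are. For fixed $s<t$, \eqref{eq:prelimit} is therefore an equality for large $k$. Hence \eqref{eq:limit} is an equality, that is, $\dot z=f(z)$.
\qed

\subsection{Proposition (stability)}
\label{prop:stability}
In each case of Theorem~\ref{thm:main}(e), all eigenvalues of the Jacobian of $z\mapsto f(z)$ at $z^*$ have negative real part.

\emph{Proof.}
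Let $\nu=z^*/\lambda^*$, a probability vector, and let $p_{ij}=h_{ij}z_j^*/(\lambda^*z_i^*)$. The matrix $P=[p_{ij}]$ is stochastic and irreducible; it describes the optimally controlled chain. The Jacobian is $D(H/\lambda^*-I-\nu\1^T)$, and conjugation by $\diag(z^*)$ turns it into
\[
J=D(P-I-\1\nu^T).
\]

In case (iii), the matrix
\[
P-I-\1\nu^T=\begin{bmatrix}-p_{12}-\nu_1&p_{12}-\nu_2\\p_{21}-\nu_1&-p_{21}-\nu_2\end{bmatrix}
\]
has negative diagonal entries and determinant $p_{12}+p_{21}>0$. So $J$ has negative trace and positive determinant, which proves the claim.

In cases (i) and (ii), suppose that $Jv=\kappa v$ with $0\ne v\in\mathbb C^n$ and $\Re\kappa\ge0$. This means
\begin{equation}
\label{eq:eigen}
\kappa D^{-1}v+(I-P)v+(\nu^Tv)\1=0.
\end{equation}
Let $\pi$ be the invariant distribution of $P$, and write $\langle u,v\rangle=\sum_i\pi_i\overline{u_i}v_i$. Because $P\1=\1$ and $\pi^TP=\pi^T$, we have
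\[
\Re\langle u,(I-P)v\rangle=\tfrac12\sum_{i,j}\pi_ip_{ij}|v_i-v_j|^2=:\mathcal E(v)
\]
whenever $u-v$ is a constant vector. Pair \eqref{eq:eigen} with such a $u$ and take real parts.
\begin{itemize}
\item[(i)] Here $D=I/n$. With $u=v-(\pi^Tv)\1$, which is orthogonal to $\1$, we get
\[ n(\Re\kappa)\langle u,u\rangle+\mathcal E(v)=0. \]
\item[(ii)] Here $\nu^TP=\nu^T$, so $\pi=\nu$. With $u=v$ we get
\[ (\Re\kappa)\langle v,D^{-1}v\rangle+\mathcal E(v)+|\nu^Tv|^2=0. \]
\end{itemize}
All terms are nonnegative, so $\mathcal E(v)=0$, and $v$ is constant by irreducibility. But then \eqref{eq:eigen} says $\kappa/q_i+1=0$, which contradicts $\Re\kappa\ge0$.
\qed

\section{Discussion}
\label{sec:discussion}

The invariant distribution of the uncontrolled chain does most of the work near the boundary. Through \eqref{eq:sandwich} it makes the mean drift of $\lambda$ positive at $\lmin$, although a single step may point the other way. This is why no reflection term has to be constructed. It also accounts for the report in \cite{bk} that the projection was not seen to act in practice. The same argument gives the strict positivity in (a), which does not follow from membership of $K$.

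We have proved the theorem with its original scope. It describes the limit trajectories and gives local stability in three cases, but it does not assert almost sure convergence of the iterates. We make no claim about stability for arbitrary $H$ and $D$, which is \cite[Conjecture 5.11]{bk}. Closely related rank one perturbations can be unstable, as shown in \cite{br} and, for differential temporal difference learning, in \cite{az}.

\end{document}
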